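# Hyperbolic Associative Memories Recall Entire Hierarchies from Their Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic Associative Memory Networks (HAMNs) were proposed for hierarchical data, but their theory counts only individually stored patterns. We ask whether a HAMN that stores only the leaves of a tree can recall all of their ancestors at a single temperature. It can: for every finite hierarchy, we place the leaves in the hyperbolic plane so that the local minima of the HAMN energy correspond exactly to the nodes, with no spurious minima. At each minimum, attention is spread over the descendants of one node and excludes all other leaves by a prescribed logit margin $K$. We also determine the price. For a tree of depth $D$, the smallest possible memory radius is asymptotic to $(2^D-1)\ln K$ as $K\to\infty$, in every dimension $n\ge2$. Euclidean modern Hopfield networks cannot exceed a margin proportional to the branching ratio, in any dimension. Finally, for balanced trees with at least three-way branching, a logarithmic similarity reduces the radius from exponential to linear in the depth.

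## 1. Introduction

Modern Hopfield networks (MHNs) retrieve patterns by descending a log-sum-exp energy (Ramsauer et al., 2021). Hao, Zhang and Wu (2026) transferred this energy to hyperbolic space, using the Minkowski inner product as the similarity. Their *hierarchy-sensitivity hypothesis* says that the resulting HAMNs improve on MHNs when the data have a deep hierarchy. They support it with experiments and with capacity bounds for well-separated memories.

However, such bounds treat memories as unrelated items, whereas the concepts in a taxonomy are nested. A memory holding photographs of dog breeds should be able to settle on one photograph, on one breed, or on "dog". An MHN usually moves between these levels by changing its temperature. We ask for all of them in one energy landscape:

> If only the leaves are stored, can the local minima of a HAMN be exactly the nodes of the tree? How much hyperbolic space does this require?

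Trees embed in the hyperbolic plane within a radius linear in their depth (Sarkar, 2011), so a linear answer might be expected. The true answer is exponential. Our contributions are:

- **Exact realization.** Every finite hierarchy is the complete set of local minima of a two-dimensional HAMN that stores only its leaves.
- **A sharp radius law.** The optimal radius is $(2^D-1+o(1))\ln K$. The lower bound holds for every placement, temperature and dimension.
- **A separation from Euclidean MHNs.** They recall a hierarchy only with a margin of the order of its branching ratio, and this order is attained.
- **A remedy.** With a logarithmic similarity, a linear radius suffices for balanced trees with at least three-way branching.

## 2. Preliminaries

### 2.1. Modern Hopfield Networks

An MHN with memories $x_i\in\mathbb R^n$, optional biases $\mu_i$ and inverse temperature $\theta>0$ has energy
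$$E_{\rm Euc}(s)=\tfrac12|s|^2-\frac1\theta\ln\sum_i e^{\theta(s\cdot x_i+\mu_i)}.$$
Let $w(s)$ be its softmax weights. Critical points satisfy $s=\sum_iw_ix_i$, and the Hessian is $I-\theta\operatorname{Cov}_w(x_i)$.

### 2.2. Hyperbolic Geometry and the HAMN Energy

We use the Lorentz model $\mathbb H^n=\{x:\langle x,x\rangle=-1,\ x_0>0\}$ of curvature $-1$. Write $\beta(X,Y)=-\langle X,Y\rangle$, so that $\beta(x,x')=\cosh d(x,x')$ on $\mathbb H^n$. The triangle inequality gives
$$\beta(x,x')\le2\,\beta(x,\xi)\,\beta(\xi,x').\tag{1}$$
By linearity, (1) also holds when $x$ and $x'$ are nonnegative combinations of points.

Fix memories $x_1,\dots,x_N$ and a reference point $p$, and put $c_i(\xi)=\cosh d(\xi,x_i)$. The HAMN energy and its attention weights are
$$E(\xi)=-\frac1\theta\ln\sum_ie^{-\theta c_i(\xi)}+\frac\lambda2d(\xi,p)^2,\qquad w_i(\xi)=\frac{e^{-\theta c_i(\xi)}}{\sum_je^{-\theta c_j(\xi)}}.\tag{2}$$
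Hao et al. take $\lambda=1$. Our results on (2) hold for every $\lambda\in[0,1]$. The **radius** of the network is $R=\max_id(p,x_i)$.

## 3. Methodology

### 3.1. Recall of a Hierarchy

A *hierarchy* is a finite rooted tree $T$ of depth $D\ge1$ whose internal nodes each have at least two children. Its root is $o$, and its $N$ leaves index the memories. Let $L(v)$ be the set of leaves at or below a node $v$. We call the remaining leaves the *outsiders* of $v$. The **branching ratio** is
$$B=\max\{|L(v)|/|L(a)|:\ a\text{ is a child of }v\}\ge2.$$
Every node has at most $B$ children, and a complete $b$-ary tree has $B=b$.

**Definition 3.1 (Recall with margin $K$).** Let $K\ge5$. A probability vector $w$ on the leaves *represents* $v$ if, for all $i,i'\in L(v)$ and all outsiders $j$,
$$w_i\le2w_{i'},\qquad w_j\le e^{-K}w_i,\qquad w(L(v))\ge1-e^{-K}.$$
A network *recalls* $T$ if each node $v$ is represented by the weights at some local minimum $\xi_v$ of the energy.

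Thus the readout at $\xi_v$ averages the descendants of $v$ with comparable weights and ignores everything else. We write $R_n(T,K)$ for the infimum of the radii of HAMNs in $\mathbb H^n$ that recall $T$.

### 3.2. Memory Encoding on a Horocycle

We work in the upper half-plane, with coordinates $\xi=(u,y)$. Choose scales $s_0>\dots>s_D\ge1$ with $s_{k+1}\le s_k/(4B)$. Number the children of each node $0,1,2,\dots$, and let $\nu_k(i)$ be the child taken at depth $k$ on the way to leaf $i$. We store
$$x_i=(u_i,1),\qquad u_i=\sum_{k<\operatorname{depth}(i)}2\nu_k(i)s_k,\qquad p=(0,Bs_0).\tag{3}$$
In these coordinates,
$$c_i(u,y)=\frac{(u-u_i)^2+y^2+1}{2y}.\tag{4}$$

The *level* of an internal node is its depth, and every leaf has level $D$. The query
$$q_{i,k}=(u_i,Bs_k)$$
lifts memory $i$ vertically to level $k$.

### 3.3. Why One Temperature Can Suffice

The following picture is only intuition and is not used in the proofs.

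For small $\theta$, the kernel $e^{-\theta\cosh d}$ is nearly constant up to a horizon $H=\ln(1/\theta)$. It falls to about $e^{-K}$ at distance $H+\ln K$.

Suppose a node lies at distance $h$ from its leaves, and its child at distance $h'$ from its own. Paths from the child to outsiders pass near the parent, so the nearest outsiders are at distance about $2h-h'$. Excluding them requires $2h-h'\ge H+\ln K$, that is,
$$H-h'\ \ge\ 2(H-h)+\ln K.$$
All levels can therefore fit under one horizon, but the slack must double at each generation.

## 4. Results

**Overview.** We give the construction, the matching lower bound, the Euclidean comparison and the modified similarity. The proofs are in Appendices A–E. The letter $C$ denotes an absolute constant.

### 4.1. Every hierarchy is an energy landscape

**Theorem 4.1 (Exact realization).** For every hierarchy $T$ and every $K\ge5$, there are scales and a temperature for which the HAMN (3) in $\mathbb H^2$ has the following properties.

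1. It has one local minimum $\xi_v$ for each node $v$, and no others. Each has a positive definite Hessian, and $w(\xi_v)$ represents $v$ with margin $K$.
2. If $v$ has level $k$ and $i\in L(v)$, gradient flow from $q_{i,k}$ converges to $\xi_v$.
3. Its radius satisfies
$$R\le(2^D-1)(\ln K+C\ln B)+2\ln\ln K.$$

The same network recalls $T$ in every $\mathbb H^n$ with $n\ge2$. Indeed, projection onto a totally geodesic plane containing $p$ and the memories does not increase the energy.

**Takeaway.** The height of the query selects the level of abstraction. No ancestor has to be stored, and the temperature never changes.

### 4.2. The radius must double with each level

**Theorem 4.2 (Dimension-free lower bound).** Every HAMN that recalls $T$ with margin $K$ satisfies
$$R\ge(2^D-1)(\ln K-3\ln B-10).$$
If $T$ is a complete $B$-ary tree, then $R\ge(2^D-1)(\ln(K/B)-11)$.

Theorems 4.1 and 4.2 together give the exact leading constant.

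**Corollary 4.3 (Radius law).** For every hierarchy $T$, uniformly in $n\ge2$,
$$\boxed{\ \lim_{K\to\infty}\frac{R_n(T,K)}{\ln K}=2^D-1.\ }$$
For complete binary trees and any fixed $K\ge e^{13}$, we have $R_n(T,K)=\Theta(N)$ as $D\to\infty$.

**Takeaway.** At fixed branching and a fixed large margin, a ball of radius $R$ can embed order $R$ levels. A HAMN in that ball can recall only $\log_2R+O(1)$ levels from their leaves.

### 4.3. Comparison with Euclidean MHNs

**Theorem 4.4 (The Euclidean regime).**

1. If an MHN of any dimension recalls $T$ with margin $K$, then $K\le16B$.
2. Let $T$ be a complete $B$-ary tree of any depth, with $B\ge C$ and $5\le K\le B/20$. In dimension equal to the number of edges of $T$, some MHN recalls $T$, and so do HAMNs of arbitrarily small radius.

**Takeaway.** For complete trees with large $B$ and unrestricted dimension, there is a transition at $K\asymp B$. Below it, Euclidean networks suffice. Above it, every MHN fails, while HAMNs succeed at a radius exponential in $D$. This is a rigorous form of hierarchy sensitivity.

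### 4.4. A similarity with linear radius

Replace the score $-\cosh d$ by $-\ln\cosh d$ and omit the regularizer:
$$E_{\log}(\xi)=-\frac1\theta\ln\sum_ic_i(\xi)^{-\theta},\qquad w_i\propto c_i^{-\theta}.$$

**Theorem 4.5 (Linear radius).** Suppose every child in $T$ has at most a third of its parent's leaves. For every $K\ge5$, there is an encoding (3) for which $E_{\log}$ recalls $T$ with margin $K$, where $\theta$ depends only on $B$ and
$$R\le C\,D\,(K+\ln B)\ln^2B.$$

This covers all complete $b$-ary trees with $b\ge3$. For them, the exponential cost comes from the Minkowski similarity and is not forced by hyperbolic geometry.

## 5. Related Work

**Associative memories and hierarchical prototypes.** Ultrametric memories and concept formation from examples go back to Parga and Virasoro (1986) and Fontanari (1990). Ramsauer et al. (2021) described metastable averages of similar patterns.

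The closest work is by Cowsik and Sriram (2026), who also store only leaves and ask when ancestors are stable. They study random hierarchies in a binary network with polynomial energy. Their asymptotic guarantee for ancestors uses branching superlinear in the number of neurons and reaches logarithmic depth. Schimmenti and Ciarchi (2026) analyze how the levels of a Euclidean MHN appear and compete as the temperature varies.

With the compactly supported energy of Hoover et al. (2025), Balasubramanian and Shi (2026) make all $2^N-1$ subsets of $N$ patterns stable on manifolds of dimension at least $N-1$. Theorem 4.1 instead produces exactly the subsets in a prescribed tree, of any depth and branching, in dimension two. We know of no earlier counterpart of the radius law.

**Hyperbolic geometry.** Hao et al. (2026) and Wu et al. (2026) prove capacity bounds for individual patterns in hyperbolic memories. Sarkar (2011) embeds trees in the hyperbolic plane with low distortion, and Sala et al. (2018) relate the radius of such embeddings to numerical precision. The encoding (3) uses the classical picture of a tree above a Cantor set. Our contribution there is the choice of scales and the classification of all local minima.

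## 6. Discussion

A HAMN can turn a list of leaves into a complete hierarchy of attractors, at margins that no Euclidean MHN reaches. Its similarity makes this expensive. Poincaré coordinates at radius $R$ need order $R$ bits, so the precision required in those coordinates doubles with each level. Theorem 4.5 suggests testing logarithmic scores on deep taxonomies.

The results have several limitations. The placements are designed, not learned, and the constants are large and unoptimized. We analyze local minima and gradient flow, and make no claim about convergence of the particular discrete update of Hao et al. Theorem 4.4 concerns softmax MHNs, not every Euclidean kernel. Theorem 4.5 does not cover binary trees or exclude additional minima.

# A. Local Minima of the HAMN Energy

At a state $\xi$, write
$$z_i=\theta c_i,\qquad X=\sum_iw_ix_i,\qquad m=\sum_iw_ic_i,\qquad A=\beta(X,X)\ge1,$$
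$$r=d(\xi,p),\qquad \rho=\frac{\lambda r}{\sinh r}\le1,\qquad\kappa=\rho\cosh r,\qquad M=m+\kappa,$$
with $\rho=\lambda$ at $r=0$. Note that $\kappa$ is nondecreasing in $r$.

We have $\operatorname{grad}c_i=c_i\xi-x_i$ and $\operatorname{Hess}c_i=c_iI$. The Hessian of $r^2/2$ has eigenvalues $1$ and $r\coth r$. Hence $\operatorname{grad}E=M\xi-X-\rho p$, and for every unit tangent vector $\omega$,
$$m\ \le\ \operatorname{Hess}E(\omega,\omega)+\theta\operatorname{Var}_w\langle x_i,\omega\rangle\ \le\ M.\tag{5}$$

**Lemma A.1 (Balance and stability).** At a local minimum of $E$:

1. $M\xi=X+\rho p$, and $V:=X-m\xi$ equals $\operatorname{grad}(\lambda r^2/2)$.
2. $m^2=A+\lambda^2r^2$, $\ \kappa\le m$, $\ r\le R$, and $1\le m\le e^R$.
3. For every unit tangent vector $\omega$, we have $\theta\operatorname{Var}_w\langle x_i,\omega\rangle\le2m$. Equivalently,
$$\theta\sum_iw_i\langle x_i,\omega\rangle^2\le2m+\theta\langle V,\omega\rangle^2.$$

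*Proof.* Part 1 restates $\operatorname{grad}E=0$. Since $V$ is tangent and has length $\lambda r$, we get $A=m^2-\lambda^2r^2$. Thus $\kappa^2=\lambda^2r^2+\rho^2\le m^2$.

Pairing part 1 with $p$ gives $(m+\kappa)\cosh r\le\cosh R+\rho$. Since $\kappa\ge\rho$, we have $m\cosh r\le\cosh R$, which completes part 2. Part 3 follows from (5) and $M\le2m$. ∎

For probability vectors with positive entries, let $J(w,w')=\sum_i(w_i'-w_i)\ln(w_i'/w_i)$.

**Lemma A.2 (Two minima).** Let $\xi,\xi'$ be local minima at distance $\delta>0$, with weights $w,w'$. Then $J(w,w')\ge\theta\, m(\xi)(\cosh\delta-1)$.

*Proof.* From (2), $J=\theta\langle X'-X,\xi'-\xi\rangle$. Let $\psi$ be the convex function $\lambda r^2/2$ along the unit-speed geodesic from $\xi$ to $\xi'$. Writing $\xi'=\cosh\delta\,\xi+\sinh\delta\,\omega$, Lemma A.1(1) gives
$$\langle X,\xi-\xi'\rangle=m(\cosh\delta-1)-\psi'(0)\sinh\delta.$$
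Adding the corresponding identity at $\xi'$ yields
$$J/\theta=(m+m')(\cosh\delta-1)+(\psi'(\delta)-\psi'(0))\sinh\delta.$$
The last term is nonnegative. ∎

**Lemma A.3 (Nested weights).** Let $w$ represent the root, and let $w'$ represent a child $a$ of the root with the fewest leaves. Put $\ell_i=\ln(w_i'/w_i)$. Then
$$J\ge K/4\qquad\text{and}\qquad J^2\le4B\operatorname{Var}_w\ell.$$

*Proof.* The set $O$ of outsiders of $a$ contains at least half the leaves. Hence $w(O)\ge1/3$, while $w'(O)\le e^{-K}$. Apply Jensen's inequality on $O$ to the nonnegative convex function $(t-1)\ln t$. This gives $J\ge(\frac13-e^{-K})(K-\ln3)$, which is at least $K/4$ for $K\ge5$.

Next, $w_i\ge1/(2N)$ and $w_i'\le2B/N$ for all $i$. So $f=w'/w$ satisfies $f\le4B$ and $\mathbb E_wf=1$, and therefore $\operatorname{Var}_wf\le4B$. Since $J=\operatorname{Cov}_w(f,\ell)$, Cauchy–Schwarz gives the second claim. ∎

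# B. Proof of Theorem 4.1

## B.1. Geometry of the encoding

This subsection applies to any scales allowed in Section 3.2.

Suppose the lowest common ancestor of distinct leaves $i,j$ has depth $k$. The digits after position $k$ in (3) contribute at most $2(B-1)s_k/(4B-1)\le s_k/2$ to $|u_i-u_j|$. Therefore
$$s_k\le|u_i-u_j|\le2Bs_k,\qquad \tfrac12s_k^2\le\beta(x_i,x_j)\le3B^2s_k^2.\tag{6}$$

If $v$ has level $k$ and $i,i'\in L(v)$, then (4) gives
$$c_{i'}(q_{i,k})\le3Bs_k,\qquad c_{i'}(u,y)\le2c_i(u,y)+\frac{4B^2s_k^2}{y}.\tag{7}$$
The point $p$ is a level-0 query, so $R\le\ln(6Bs_0)$. Every query lies within $2\ln(6Bs_0)$ of $p$.

For a parameter $G>3B$ and a node $v$ of level $k$, define
$$U_v=\{\xi:\ c_i(\xi)\le Gs_k\text{ for all }i\in L(v)\}.$$
This intersection of balls is compact and geodesically convex. Its interior contains $q_{i,k}$ for each $i\in L(v)$. Let $c^*$ and $\bar c$ be the maximum and the unweighted mean of $c_i$ over $L(v)$.

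**Lemma B.1.** Let $v$ have level $k$.

1. For $1\le l\le k$, at most $B^l|L(v)|$ outsiders have their lowest common ancestor with $v$ at depth $k-l$. On $U_v$, each of them satisfies $c_j\ge s_{k-l}^2/(4Gs_k)$. Also, $N\le B^k|L(v)|$.
2. If $v$ is internal, then at every state $c^*\ge s_k/2$. Moreover, $c_i\ge c^*/(33B^2)$ for all $i\in L(v)$, except possibly the leaves of one child. In particular, $\bar c\ge c^*/(33B^3)$.

*Proof.* Part 1 follows from the definition of $B$, (1) and (6). The bound $c^*\ge s_k/2$ also follows from (1) and (6).

By (6), the leaves in $L(v)$ with $|u-u_i|<s_k/2$ all belong to one child. Every other leaf has $c_i\ge s_k^2/(8y)$, so (7) gives $c^*\le(2+32B^2)c_i\le33B^2c_i$. Those other leaves make up at least a fraction $1/B$ of $L(v)$. ∎

## B.2. Choice of parameters

Let $C_0$ be a sufficiently large absolute constant. Set
$$Q=C_0B^4,\qquad G=Q/4,\qquad P=KQ^3,\qquad\bar R=2^{D+1}\ln P,$$
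$$t_k=\frac{2^kP^{1-2^k}}Q,\qquad\theta=\frac{t_D}{\bar R^2},\qquad s_k=\frac{t_k}\theta.$$
Then $t_0=1/Q$, $s_D=\bar R^2$, and $t_{k+1}/t_k\le2/P\le1/(4B)$, so the scales are admissible. Also $B^k\le1/t_k\le P^{2^k}$.

For $1\le k\le D$, define
$$Z_k=\frac{t_{k-1}^2}{Qt_k}=2^{k-2}KQ.\tag{8}$$
For large $C_0$ we have $Z_k^2\le e^{Z_k/2}$ and $Z_k/2\ge K+1+3\cdot2^k\ln P$. Hence
$$B^kZ_k^2e^{-Z_k}\le e^{-K-1}t_k^2.\tag{9}$$

Since $P^{2^D-1}\ge8^{D-1}P$, we have $\bar R^2t_D\le32(\ln P)^2/(QP)\le1$. Thus $\theta\ge t_D^2$, and
$$R\le\ln(6Bs_0)\le\ln(1/\theta)\le\bar R.$$
More precisely, $s_0=2^{D+2}(\ln P)^2P^{2^D-1}$, so
$$R\le(2^D-1)\ln P+D\ln2+\ln(24B)+2\ln\ln P.$$
Because $\ln\ln P\le\ln\ln K+\ln(1+3\ln Q)$, this proves part 3 of the theorem.

## B.3. One minimum for each node

Let $v$ have level $k$, and let $\xi\in U_v$. Leaves in $L(v)$ have $z_i\le Gt_k\le1/4$. By Lemma B.1, there are at most $B^k|L(v)|$ outsiders, and each has $z_j\ge Z_k$. For the root, all outsider terms below are absent.

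**Weights.** These bounds and (9) show that $w(\xi)$ represents $v$ throughout $U_v$. A weight vector cannot represent two different nodes, so the sets $U_v$ are disjoint.

**Strict convexity.** By (5) and $\langle x_i,\omega\rangle^2\le c_i^2$, the Hessian is positive definite whenever
$$\sum_ie^{-z_i}z_i(1-z_i)>0.$$
The leaves in $L(v)$ contribute at least $|L(v)|\,\theta\bar c/2$. For internal $v$, Lemma B.1 gives $\theta\bar c\ge t_k/(66B^3)\ge t_k^2$. For a leaf, $\theta\bar c\ge\theta\ge t_D^2$.

By (9), the outsiders contribute at least $-|L(v)|e^{-K-1}t_k^2$. So the Hessian is positive definite on $U_v$.

**An interior minimum.** Put $\widetilde E=E+\theta^{-1}\ln|L(v)|$. For $i\in L(v)$, (7) gives
$$\widetilde E(q_{i,k})\le3Bs_k+2\bar R^2\le4Bs_k.$$
On $U_v$, the inequality $e^{-z}\le1-z/2$ for $0\le z\le1/4$, together with (9), gives
$$\frac1{|L(v)|}\sum_{i=1}^Ne^{-z_i}\le1-\frac{\theta\bar c}2+t_k.$$
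Therefore $\widetilde E\ge\bar c/2-s_k$.

On $\partial U_v$ we have $c^*=Gs_k$. Hence $\bar c\ge Gs_k/(33B^3)$, which is also immediate when $v$ is a leaf. Thus
$$\widetilde E\ge(C_0B/264-1)s_k>4Bs_k\quad\text{on }\partial U_v.$$

The minimum of $E$ over $U_v$ is therefore attained at an interior point $\xi_v$. By strict convexity, it is the only critical point in $U_v$. Gradient flow from $q_{i,k}$ cannot reach $\partial U_v$, so it converges to $\xi_v$. This proves part 2.

## B.4. No other minima

Let $\xi=(u,y)$ be any local minimum. It suffices to show that $\xi$ lies in some $U_v$.

**Step 1: two general bounds.** By Lemma A.1(2) and (6), $m^2\le3B^2s_0^2+\bar R^2\le4B^2s_0^2$. Thus $\theta m\le1$. Summing Lemma A.1(3) over an orthonormal basis of the tangent plane gives
$$\sum_iw_iz_ic_i\le4m+\theta(1+\lambda^2r^2)\le4m+\theta m^2\le5m.\tag{10}$$

The function $1/y$ is the restriction of a linear functional on Minkowski space. Applying this functional to $M\xi=X+\rho p$ gives $M/y=1+\rho/(Bs_0)\le2$. Hence
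$$y\ge m/2.\tag{11}$$

**Step 2: one subtree carries most of the weight.** Put $\eta=e^{-42}/B$. Let $k$ be the least index in $\{0,\dots,D-1\}$ with $m\ge\eta s_k$, and let $k=D$ if there is none.

If $b$ is an internal node of depth $k$, then $k<D$. So (7) and (11) give
$$c_{j'}\le2c_j+8B^2s_k/\eta\qquad(j,j'\in L(b)).\tag{12}$$

The nodes of depth $k$, together with the shallower leaves, partition the leaves into blocks. If $k\ge1$, then $A\le m^2<\eta^2s_{k-1}^2$. Leaves in different blocks have $\beta(x_i,x_j)\ge s_{k-1}^2/2$. So two independent samples from $w$ lie in different blocks with probability at most $2\eta^2$, and some block $L(v)$ satisfies
$$w(L(v))\ge1-2\eta^2.\tag{13}$$
If $k=0$, (13) holds with $v=o$. In either case, some $i\in L(v)$ has $c_i\le2m$. Fix this $i$.

**Step 3: every outsider $j$ of $v$ has $z_j>40$.** Suppose instead that $z_j\le40$. Since an outsider exists, $k\ge1$, and (1) gives
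$$\beta(x_i,x_j)\le160m/\theta\le s_{k-1}/\theta.$$
If the lowest common ancestor of $i$ and $j$ had depth at most $k-2$, then (6) would give $t_{k-2}^2/t_{k-1}\le2$. This contradicts (8). So $j\in L(b)$ for a sibling $b$ of $v$, of depth $k$.

Every $j'\in L(b)$ then has $z_{j'}\le81$. This is trivial if $b$ is a leaf. Otherwise it follows from (12), because $8B^2t_k/\eta\le8e^{42}B^3/Q\le1$.

Each leaf of $L(b)$ therefore has at least $e^{-81}$ times the weight of any other leaf. Since $|L(b)|\ge|L(v)|/B$,
$$w(L(b))\ge\frac{e^{-81}}{2B}>2\eta^2.$$
This contradicts (13).

**Step 4: localization.** By (10) and Step 3, $\sum_{j\notin L(v)}w_jc_j\le m/8$. By (1), the pairs containing an outsider contribute at most $4m\cdot m/8=m^2/2$ to $A=\sum_{j,j'}w_jw_{j'}\beta(x_j,x_{j'})$.

Let $\sigma=s_k$ if $v$ is internal, and $\sigma=s_D$ if $v$ is a leaf. Then
$$m^2\le3B^2\sigma^2+m^2/2+\bar R^2.$$
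Hence $m\le3B\sigma$ and $c_i\le6B\sigma$.

If $v$ is a leaf, this shows that $\xi\in U_v$. If $v$ is internal, (12) gives $c^*\le(12B+8e^{42}B^3)s_k\le Gs_k$, so again $\xi\in U_v$. This proves part 1. ∎

# C. Proof of Theorem 4.2

Both claimed lower bounds are negative if $K<4000B$, so assume $K\ge4000B$. For each node $v$, choose a local minimum $\xi_v$ whose weights $w^v$ represent it. Quantities from Appendix A evaluated at $\xi_v$ carry the subscript $v$. Put $\tau_v=\theta m_v$.

## C.1. A common horizon

We first show that
$$\tau_o\le48B,\qquad z_i(\xi_o)\le49B\ \text{ for all }i,\qquad\tau_v\le121B\ \text{ for all }v.\tag{14}$$

Take $a$, $\ell$ and $J$ as in Lemma A.3. Write $\xi_a=\cosh\delta\,\xi_o+\sinh\delta\,\omega$ and $\chi=\cosh\delta-1$. Then
$$\ell_i=\text{const}-\chi z_i(\xi_o)+\theta\sinh\delta\,\langle x_i,\omega\rangle.$$
The numbers $z_i(\xi_o)$ differ by at most $\ln2$, and Lemma A.2 gives $\chi\le J/\tau_o$. Using Lemma A.1(3),
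$$\operatorname{Var}_{w^o}\ell\le2\chi^2+4\tau_o(\chi^2+2\chi)\le J^2\left(\frac2{\tau_o^2}+\frac4{\tau_o}+\frac8J\right).$$
Lemma A.3 and $J\ge K/4\ge64B$ now imply $\frac12\le4B(2/\tau_o^2+4/\tau_o)$. Hence $\tau_o\le48B$, and $z_i(\xi_o)\le\tau_o+\ln2\le49B$.

For any $v$, (1) gives $A_v\le2(49B/\theta)^2$. Also,
$$\lambda r_v\le\lambda R\le\lambda r_o+\max_id(\xi_o,x_i)\le m_o+\max_ic_i(\xi_o)\le98B/\theta.$$
Lemma A.1(2) therefore gives $\tau_v\le49\sqrt6\,B\le121B$.

## C.2. Outsiders exert little force

An outsider has small weight but large $c_j$, so its force is not automatically small. We show that, for $v\ne o$,
$$\sum_{j\notin L(v)}w_j^vc_j(\xi_v)\le m_v/8.\tag{15}$$

Write $\xi_o=\cosh\delta\,\xi_v+\sinh\delta\,\omega$, where $\omega$ is now a unit tangent vector at $\xi_v$. An outsider has $z_j(\xi_v)\ge K\ge2z_j(\xi_o)$. Therefore
$$c_j(\xi_v)\cosh\delta-\langle x_j,\omega\rangle\sinh\delta=c_j(\xi_o)\le\tfrac12c_j(\xi_v),$$
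which implies $\langle x_j,\omega\rangle\ge c_j(\xi_v)/2$.

So all outsiders pull toward the root, and we need stability in that one direction only. Lemma A.1(3) and (14) give
$$\frac K4\sum_{j\notin L(v)}w_j^vc_j(\xi_v)\le2m_v+\theta m_v^2\le122B\,m_v.$$
This proves (15).

## C.3. Siblings are far apart

Let $Y_a=\sum_{i\in L(a)}w_i^ax_i$. We claim that distinct siblings $a,b$ satisfy
$$\beta(Y_a,Y_b)\ge\frac{Km_b}{8\theta}.\tag{16}$$

The leaves of $a$ are outsiders of $b$, so $h:=\beta(\xi_b,Y_a)\ge K/(2\theta)$. Pair the identity $M_b\xi_b=X_b+\rho_bp$ with $Y_a$. By (1) and (15), $\beta(X_b-Y_b,Y_a)\le m_bh/4$. Hence
$$\beta(Y_a,Y_b)\ge\left(\tfrac34m_b+\kappa_b\right)h-\rho_b\,\beta(p,Y_a).$$
There are three cases.

- **$r_a\le r_b$.** Lemma A.1(1) gives $\beta(p,Y_a)\le M_a\cosh r_a$, and (14) gives $M_a\le242B/\theta\le h$. Thus $\rho_b\beta(p,Y_a)\le\kappa_bh$, and $\beta(Y_a,Y_b)\ge3Km_b/(8\theta)$.
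- **$\kappa_b\le m_b/2$.** By (1), $\rho_b\beta(p,Y_a)\le2\kappa_bh$. Thus $\beta(Y_a,Y_b)\ge m_bh/4$.
- **$r_a>r_b$ and $\kappa_b>m_b/2$.** Here $m_a\ge\kappa_a\ge\kappa_b>m_b/2$. The first case, with $a$ and $b$ exchanged, gives $\beta(Y_a,Y_b)\ge3Km_b/(16\theta)$.

Each case implies (16).

## C.4. The squaring recurrence

If $a$ is a child of $v$ and $i\in L(a)$, then $w_i^v\ge1/(4|L(v)|)$ and $w_i^a\le2/|L(a)|$. Hence $w_i^v\ge w_i^a/(8B)$. Summing over ordered pairs of distinct children of $v$,
$$m_v^2\ge A_v\ge\frac1{64B^2}\sum_{a\ne b}\beta(Y_a,Y_b).$$
By (16), every child $b$ of $v$ satisfies
$$\frac{\tau_b}{K'}\le\left(\frac{\tau_v}{K'}\right)^2\qquad\text{with }K'=\frac K{256B^2}.\tag{17}$$

In a complete $B$-ary tree, the sum has at least $B^2/2$ terms. There, (17) holds with $K'=K/1024$ for the child with the smallest $m_b$.

In either case, iterate (17) along a path from the root to a leaf $i$ of depth $D$. This gives $\tau_i/K'\le(\tau_o/K')^{2^D}$. By Lemma A.1(2) and (14),
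$$e^R\ge m_o\ge\frac{\tau_o}{\tau_i}\ge\left(\frac{K'}{\tau_o}\right)^{2^D-1}\ge\left(\frac{K'}{48B}\right)^{2^D-1}.$$
Since $48\cdot256<e^{10}$ and $48\cdot1024<e^{11}$, both bounds follow. ∎

# D. Proof of Theorem 4.4

**Part 1.** Let $s,s'$ be local minima with weights $w,w'$ as in Lemma A.3. The critical point equations give $J=\theta|s'-s|^2$. Stability at $s$ gives
$$\operatorname{Var}_w\ell=\theta^2\operatorname{Var}_w\big(x_i\cdot(s'-s)\big)\le\theta|s'-s|^2=J.$$
Lemma A.3 then yields $K/4\le J\le4B$.

**Part 2.** Take orthonormal vectors $\mathbf e_a$ indexed by the non-root nodes, and put $\alpha=B/8$. For any node $v$, let $x_v=\sqrt\alpha\sum_a\mathbf e_a$, where $a$ runs over the non-root nodes on the path from $o$ to $v$, including $v$. Store the leaves, with $\theta=1$ and no biases. At the state $\sum_jw_jx_j$, the logit of leaf $i$ is $\alpha\sum_aw(L(a))$, summed over the same path to $i$.

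*A fixed point for each node.* Fix $v$, and let $v_l$ be its ancestor $l$ steps up, with $v_0=v$. Put $O_0=L(v)$ and $O_l=L(v_l)\setminus L(v_{l-1})$ for $l\ge1$. Let $\mathcal P$ be the compact convex set of probability vectors that are constant on each $O_l$ and have $w(O_0)\ge7/8$.

For $w\in\mathcal P$ and $l\ge1$, a logit in $O_0$ exceeds a logit in $O_l$ by at least
$$\alpha\left(\tfrac78l-\tfrac18(1+B^{-1}+B^{-2}+\cdots)\right)\ge\alpha l/2.$$
By symmetry, the resulting softmax is constant on each $O_l$. It gives $O_l$ mass at most $\gamma^l$, where $\gamma=Be^{-B/16}$.

For large $B$, we have $2\gamma<e^{-B/20}\le1/8$. So the softmax update maps $\mathcal P$ into itself. Brouwer's theorem gives a fixed point $w$, which represents $v$ with strict inequalities.

*Stability.* Fix a unit vector $\omega$. If $a$ is uniform on a set of $h$ nodes, then $\mathbb E(\mathbf e_a\cdot\omega)^2\le1/h$. Apply this at each depth, and use the triangle inequality in $L^2$. For $i$ uniform on $O_l$, we obtain
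$$\big\|(x_i-x_v)\cdot\omega\big\|_{L^2}\le\begin{cases}2\sqrt{\alpha/B},&l=0,\\ \sqrt\alpha\,(\sqrt l+2),&l\ge1.\end{cases}$$
Hence $\operatorname{Var}_w(x_i\cdot\omega)\le\frac12+9\alpha\sum_{l\ge1}l\gamma^l<1$ for large $B$. The fixed point gives a strict local minimum, so this MHN recalls $T$.

*Transfer to a small hyperbolic ball.* Store the points $\exp_p(\varepsilon x_i)$, set $\theta=(1+\lambda)/\varepsilon^2$, and write $\xi=\exp_p(\varepsilon s/(1+\lambda))$. Locally uniformly in $s$,
$$c_i=1+\tfrac12\varepsilon^2\left|\frac s{1+\lambda}-x_i\right|^2+O(\varepsilon^4).$$
All the $x_i$ have equal norm. So, up to an additive constant, $(1+\lambda)E/\varepsilon^2$ converges locally uniformly to $E_{\rm Euc}$ as $\varepsilon\to0$, and the weights converge as well.

For small $\varepsilon$, each of the strict minima constructed above therefore has a nearby HAMN minimum representing the same node. The radius $\varepsilon\sqrt{\alpha D}$ tends to zero. ∎

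# E. Proof of Theorem 4.5

Let $C_1$ be a sufficiently large absolute constant. Use Section B.1 with
$$G=C_1B^7,\qquad W=\ln(4G^2),\qquad\theta=W^{-2},\qquad S=\left(\frac{4Be^K}\theta\right)^{1/(2\theta)},\qquad s_k=S^{D-k}.$$
Since $S\ge4B$, these scales are admissible. The radius is at most $\ln(6B)+D\ln S$, which gives the stated bound.

**Weights.** Let $v$ have level $k$, and let $\xi\in U_v$. For $i\in L(v)$, put $f_i=\ln(c_i/s_k)$. Then
$$-\ln(4G)\le f_i\le\ln G.$$
For internal $v$, the lower bound follows from (1) and (6), applied to $i$ and a leaf of another child. For a leaf, it follows from $c_i\ge1=s_D$.

So the weights within $L(v)$ differ by a factor of at most $e^{\theta W}\le2$. An outsider as in Lemma B.1(1) satisfies
$$\frac{w_j}{w_i}\le2S^{-2\theta l}=2\left(\frac{\theta e^{-K}}{4B}\right)^l.$$
Summing with the counts in that lemma, the total outsider weight is at most $\theta e^{-K}w(L(v))$. Hence $w(\xi)$ represents $v$ throughout $U_v$.

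**An interior minimum.** Let $\bar f$ be the unweighted mean of the $f_i$. Jensen's inequality and Hoeffding's lemma give
$$\bar f-\frac{\theta W^2}8\ \le\ -\frac1\theta\ln\left(\frac1{|L(v)|}\sum_{i\in L(v)}e^{-\theta f_i}\right)\ \le\ \bar f.$$
The outsiders lower the energy by at most $\theta^{-1}\ln(1+\theta e^{-K})\le1$. So on $U_v$, up to a constant depending only on $v$, the energy $E_{\log}$ lies between $\bar f-2$ and $\bar f$.

At a query $q_{i,k}$ with $i\in L(v)$, (7) gives $\bar f\le\ln(3B)$. On $\partial U_v$, Lemma B.1(2) and the one-third hypothesis give
$$\bar f\ge\frac23\ln\frac G{33B^2}-\frac13\ln(4G)>\ln(3B)+2.$$
If $v$ is a leaf, then $\bar f=\ln G$ on $\partial U_v$, and the same bound holds.

The minimum of $E_{\log}$ over $U_v$ is therefore attained in the interior. It is a local minimum that represents $v$. ∎
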